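\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Sharp Dimension Thresholds for Simultaneous Simulation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Markov chain Monte Carlo experiment usually reports many means and
quantiles. Their joint error can be assessed with a hyperrectangle calibrated
by a normal approximation. We determine exactly how fast the number $p$ of
reported features may grow with the run length $n$. Suppose the strong mixing
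coefficients of the chain are $O(k^{-\kappa})$ with $\kappa>1$, and allow the
estimates to be arbitrarily correlated. Then the normal approximation holds
uniformly over hyperrectangles when
$\log p=o(n^{(\kappa-1)/(3\kappa+1)})$ for bounded means, and when
$\log p=o(n^{(\kappa-1)/(5\kappa-1)})$ for quantiles. In neither condition can
$o$ be replaced by $O$, and beyond these thresholds the coverage can tend to
zero. We also find the threshold for unbounded means. Reversibility,
minorization and convergence in total variation are not required. Finally, we
give a confidence region, computable from the output, whose coverage is
asymptotically exact throughout these ranges.

\smallskip
\noindent\textbf{Keywords.} High-dimensional central limit theorem, Markov
chain Monte Carlo, polynomial ergodicity, sample quantiles, simultaneous
confidence intervals, strong mixing.
\end{abstract}

\section{Introduction}\label{sec:intro}

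A Markov chain Monte Carlo (MCMC) experiment rarely has a single target. One
run supplies posterior means, probabilities and the endpoints of many credible
intervals, and the reader is asked to trust all of them at once. Robertson,
Flegal, Vats and Jones (2021) showed how to assess such a report. They proved a
joint central limit theorem for $p$ sample means and quantiles under polynomial
strong mixing, and used it to calibrate a hyperrectangular confidence region.
Their theorem keeps $p$ fixed. Yet this calibration has the most to gain over a
Bonferroni correction when $p$ is large, and $p$ can easily exceed the run
length $n$. This raises the question of how many features a run can support.

For means of bounded independent vectors the answer is now known. Chernozhukov
et al.\ (2013, 2017) showed that $\log p$ may grow as a power of $n$, and
Chernozhukov et al.\ (2022) reached $\log p=o(n^{1/5})$ for arbitrary covariance
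matrices. The optimal range $\log p=o(n^{1/3})$ was obtained recently by
Chernozhukov, Chetverikov, Kato and Koike and by He and Cheng; see the account
in Jirak et al.\ (2026, Section 1.1). Jirak et al.\ (2026) extend it to
functions of independent innovations whose physical dependence coefficients, of
moment order about $\log(np)$, decay fast enough. Su and Sun (2026) treat
martingales.

Much less is known under the assumptions used in MCMC. Chernozhukov et al.\
(2019) handle absolutely regular sequences by discarding small blocks. Chang et
al.\ (2024) allow strong mixing, but require a stretched exponential rate, and
their bound needs at least $\log p=o(n^{2/21})$. Pengel et al.\ (2024) assume
drift and minorization and obtain bounds that are polynomial in the dimension.
None of these results identifies the limit of the normal approximation for a
polynomially ergodic chain, for means or for quantiles.

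We find both limits. For Markov chains with strong mixing coefficients
$O(k^{-\kappa})$, the approximation over hyperrectangles is guaranteed exactly
when
\[
\log p=o\big(n^{(\kappa-1)/(3\kappa+1)}\big)\ \text{ for bounded means},\qquad
\log p=o\big(n^{(\kappa-1)/(5\kappa-1)}\big)\ \text{ for quantiles}.
\]
Sufficiency uses only strong mixing. This matters when the state space grows
with $p$, because bounds in total variation can deteriorate with the dimension
while $L^2$ bounds do not. Necessity already holds for reversible chains that
are polynomially ergodic in total variation.

\begin{example}
Suppose a sampler for a hierarchical model with $d$ groups mixes at rate
$\kappa=3$, and that the conditions of Section~\ref{sec:joint} hold uniformly in
$d$. For every subset of the groups we report the posterior probability that its
average effect is positive. These $2^d-1$ estimates are jointly approximately
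normal when $n/d^5\to\infty$. If we report a credible interval for each average
instead, the condition becomes $n/d^7\to\infty$. Neither power can be lowered on
the basis of those conditions and the number of features alone. Thus quantiles
need longer runs than means, a difference that cannot be seen when $p$ is fixed.
\end{example}

The proof has two ingredients. The first is a decoupling inequality which lets a
strongly mixing Markov chain be treated as if it converged in total variation at
the same rate. It starts from Grothendieck's theorem, whose use with strong
mixing goes back at least to Dehling and Philipp (1982). The second is a
correction to the heat flow of the soft maximum. The idea of absorbing third
order errors by an entropy correction, with the help of a Fisher information
matrix and a variational formula for logarithmic Hessians, is due to He and
Cheng; we know it through Jirak et al.\ (2026). We prove in full a variant in
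which the Hessian can be frozen at an earlier time.

Section~\ref{sec:joint} proves the normal approximation, and
Section~\ref{sec:ci} turns it into simultaneous confidence intervals.
Section~\ref{sec:ex} gives examples showing that the thresholds are sharp.
Section~\ref{sec:final} records what remains open.

\section{Joint asymptotic distribution}\label{sec:joint}

Let $\{X_t\}_{t\in\mathbb Z}$ be a stationary Markov chain on a standard Borel
space $\sX$, with kernel $K$ and stationary distribution $\pi$. Write
$\pi v=\int v\,d\pi$, let $\Pi$ be the operator $v\mapsto\pi v$, and let
$\|\cdot\|_r$ be the norm of $L^r(\pi)$. Operator norms $\|\cdot\|$ refer to
$L^2$, and $|x|_\infty=\max_j|x_j|$. The strong mixing coefficients are
\[
\alpha(k)=\sup_{B,B'}|\Pr(X_0\in B,\,X_k\in B')-\pi(B)\pi(B')| .
\]
By the Markov property they equal the usual coefficients between the whole past
and the whole future. Fix $A\ge1$, $r\in(2,\infty]$ and $\kappa>r/(r-2)$, where
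the last condition means $\kappa>1$ if $r=\infty$. Our mixing assumption is
\begin{equation}\label{eq:mix}
\alpha(k)\le Ak^{-\kappa},\qquad k\ge1 .
\end{equation}
It is implied by polynomial ergodicity in the form
\begin{equation}\label{eq:tv}
\sup_B|K^k(x,B)-\pi(B)|\le M(x)k^{-\kappa},\qquad \pi M\le A .
\end{equation}
Constants $C$ may change from line to line and depend only on $A,r,\kappa$. Put
\[
s=\frac{1+\kappa}{1+\kappa/r}>2,\qquad
\gamma_1=\frac{s-2}{3s-2},\qquad
\gamma_2=\frac{\kappa-1}{5\kappa-1}.
\]
When $r=\infty$ we have $\gamma_1=(\kappa-1)/(3\kappa+1)>\gamma_2$.

For $f:\sX\to\R^p$ define
\[
S_n(f)=\sum_{t=1}^n\{f(X_t)-\pi f\},\qquad
\Sigma(f)=\sum_{k\in\mathbb Z}\Cov\{f(X_0),f(X_k)\},\qquad
Z(f)\sim N(0,\Sigma(f)).
\]
When several functions occur, their Gaussian vectors are taken jointly normal,
so that $Z(f)$ is linear in $f$. We use three standard facts.

First, if $v$ is real, $\|v\|_r\le1$ and $\pi(v\ne0)\le\omega\le1$, then
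\begin{equation}\label{eq:var}
\Sigma(v)\le C\omega^{1-2/r-1/\kappa}.
\end{equation}
Indeed, Rio (2017, Theorem 1.1) bounds the absolute covariance at lag $k$ by
$2\int_0^{2\alpha(k)}Q(u)^2du$, where $Q(u)\le u^{-1/r}I(u<\omega)$ is the upper
quantile function of $|v|$. Summing $C\min\{\alpha(k),\omega\}^{1-2/r}$ over $k$
gives \eqref{eq:var}. Second, a centered normal vector in $\R^p$ with variances
at most $\sigma^2$ has $\E|Z|_\infty\le\sigma\sqrt{2\log(2p)}$. Third, if its
variances are at least $1/A$, Nazarov's inequality (Chernozhukov et al., 2017,
Lemma A.1) gives
\begin{equation}\label{eq:naz}
\Pr\Big\{\big|\max_j(Z_j-y_j)\big|\le\delta\Big\}\le C\delta\sqrt{\log(2p)},
\qquad y\in\R^p,\ \delta>0 .
\end{equation}

Our basic result compares expected maxima. It holds for every $n$ and $p$ and
places no restriction on the covariance matrix.

\begin{theorem}\label{thm:max}
Let $f:\sX\to\R^p$ have $\pi f=0$. Put $\ell=\log(ep)$ and
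\[
\Delta_n(f)=\sup_{y\in\R^p}\Big|\E\max_j\{y_j+S_n(f_j)\}
-\E\max_j\{y_j+\sqrt n\,Z(f_j)\}\Big| .
\]
\begin{enumerate}[(a)]
\item If \eqref{eq:mix} holds and $\|\,|f|_\infty\|_r\le1$, then
$\Delta_n(f)\le Cn^{1/s}\ell^{1-1/s}$.
\item If $\|K-\Pi\|\le1-\lambda$ for some $\lambda>0$ and $|f|_\infty\le1$, then
$\Delta_n(f)\le C\lambda^{-1}\ell\log(2n)$ with an absolute constant $C$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:dec}--\ref{sec:pf}. We first draw the
consequence for means and quantiles. Let $g:\sX\to\R^{p_1}$ and
$h:\sX\to\R^{p_2}$, with $p=p_1+p_2$. Let $\theta=\pi g$, let $F_j$ be the
distribution function of $h_j(X_0)$, and let $\xi_j$ be its $q_j$-quantile. We
estimate $\nu=(\theta,\xi_1,\dots,\xi_{p_2})$ by
$\hat\nu_n=(\bar g_n,\hat\xi_1,\dots,\hat\xi_{p_2})$, where $\bar g_n$ is the
sample mean and $\hat\xi_j$ is the $\lceil nq_j\rceil$th order statistic of
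$h_j(X_1),\dots,h_j(X_n)$. Set
\[
f_\nu=\bigg(g-\theta,\ \Big\{\frac{q_j-I(h_j\le\xi_j)}{F_j'(\xi_j)}\Big\}_{j\le p_2}\bigg),
\qquad \Omega=\Sigma(f_\nu).
\]
This $\Omega$ is the matrix $\Lambda^{-1}\Sigma\Lambda^{-1}$ of Robertson et
al.\ (2021). In asymptotic statements the chain, the functions, the levels $q_j$
and $p$ may all depend on $n$, while $A,r,\kappa$ do not.

\begin{theorem}\label{thm:clt}
Suppose that
\begin{enumerate}[(a)]
\item \eqref{eq:mix} holds and $\|\,|g-\theta|_\infty\|_r\le A$;
\item each $F_j$ has an $A$-Lipschitz derivative on $[\xi_j-1/A,\xi_j+1/A]$, and
$1/A\le F_j'(\xi_j)\le A$;
\item every diagonal entry of $\Omega$ is at least $1/A$.
\end{enumerate}
Assume that $\log p=o(n^{\gamma_1})$ and, if quantiles are present, that
$\log p=o(n^{\gamma_2})$. Then, with $Z\sim N(0,\Omega)$,
\begin{equation}\label{eq:clt}
\sup_{\mathcal R}\big|\Pr\{\sqrt n(\hat\nu_n-\nu)\in\mathcal R\}
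-\Pr(Z\in\mathcal R)\big|\to0,
\end{equation}
where the supremum is over all hyperrectangles in $\R^p$.
\end{theorem}

\begin{proof}
In this proof put $\ell=\log(enp)$, which satisfies the same growth conditions
as $\log p$. The condition involving $\gamma_1$ says that
\[
\epsilon_n:=n^{1/s-1/2}\ell^{1-1/s}=o(\ell^{-1/2}).
\]

We first prove \eqref{eq:clt} with $V=S_n(f_\nu)/\sqrt n$ in place of
$\sqrt n(\hat\nu_n-\nu)$. By monotone limits it suffices to consider
$\mathcal R=\prod_j[a_j,b_j]$. Let
$U=\max_j\max(V_j-b_j,a_j-V_j)$, and define $U^*$ from $Z$ in the same way.
Theorem~\ref{thm:max}, applied to a multiple of $(f_\nu,-f_\nu,0)$, gives
$|\E\max(U,x)-\E\max(U^*,x)|\le C\epsilon_n$ for all $x$. Since
$\E\max(U,x+\delta)-\E\max(U,x)=\int_x^{x+\delta}\Pr(U\le u)\,du$, we obtain
\[
\Pr(U^*\le-\delta)-C\epsilon_n/\delta\le\Pr(U\le0)
\le\Pr(U^*\le\delta)+C\epsilon_n/\delta .
\]
By \eqref{eq:naz} and the best choice of $\delta$,
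\begin{equation}\label{eq:rate}
\sup_{\mathcal R}|\Pr(V\in\mathcal R)-\Pr(Z\in\mathcal R)|
\le C(\epsilon_n\sqrt\ell)^{1/2}\to0 .
\end{equation}
By \eqref{eq:naz} again, it remains to show that
\begin{equation}\label{eq:bah}
|\sqrt n(\hat\nu_n-\nu)-V|_\infty=o_P(\ell^{-1/2}).
\end{equation}

Only the quantiles contribute to \eqref{eq:bah}. Let $f$ consist of at most
$3np$ indicators of sets of probability at most $\omega$.
Theorem~\ref{thm:max} and the case $r=\infty$ of \eqref{eq:var} yield
\begin{equation}\label{eq:ind}
n^{-1/2}\,\E|S_n(f)|_\infty\le C\omega^{(\kappa-1)/(2\kappa)}\sqrt\ell+C\epsilon_n .
\end{equation}
Let $\bar F_j$ be the empirical distribution function of $h_j$. Fix $B>0$, put
$\delta=B\sqrt{\ell/n}$, and define
\[
e_n=\max_j\sup_{|x|\le\delta}
|\bar F_j(\xi_j+x)-\bar F_j(\xi_j)-F_j'(\xi_j)x| .
\]
Apply \eqref{eq:ind} to the increments between $\xi_j$ and the points
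$\xi_j+i\delta/n$, $|i|\le n$, for which $\omega\le C\delta$. Between these
points use the monotonicity of $\bar F_j$. With (b), this gives
\[
\sqrt{n\ell}\;\E e_n
=O\big\{\ell(\ell/n)^{(\kappa-1)/(4\kappa)}+\epsilon_n\sqrt\ell
+\ell^{3/2}n^{-1/2}\big\}=o(1),
\]
where the first term vanishes because $\ell=o(n^{\gamma_2})$. Now put
$x_j=\{q_j-\bar F_j(\xi_j)\}/F_j'(\xi_j)$. By \eqref{eq:ind} with $\omega=1$,
$\max_j|x_j|=O_P(\sqrt{\ell/n})$. For $|x|\le\delta$, the difference
$\bar F_j(\xi_j+x)-q_j$ is positive if $x>x_j+Ae_n$ and negative if
$x<x_j-Ae_n$. Hence $\max_j|\hat\xi_j-\xi_j-x_j|\le Ae_n$ whenever
$\max_j|x_j|+Ae_n<\delta$. Letting $n\to\infty$ and then $B\to\infty$ proves
\eqref{eq:bah}.
\end{proof}

\begin{remark}
A stationary start is not essential. Suppose the initial distribution $\mu$ has
$\|d\mu/d\pi\|_2\le A$. For $0\le v\le1$ we have
$\|K^kv-\pi v\|_2^2\le\|K^kv-\pi v\|_1\le4\alpha(k)$. So the law of the chain
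from time $k$ onward is within $2A\sqrt{\alpha(k)}$ of the stationary law in
total variation, and Theorem~\ref{thm:clt} holds after any burn-in that tends to
infinity.
\end{remark}

\subsection{Decoupling}\label{sec:dec}

Under \eqref{eq:tv} one has $\E\max_j|K^mv_j(X_t)-\pi v_j|\le Cm^{-\kappa}$ for
any number of functions bounded by one. Strong mixing gives this bound for one
function at a time. We show that it also gives the bound for a random mixture of
the functions, provided the mixing weights change slowly.

\begin{lemma}\label{lem:dec}
Assume \eqref{eq:mix}, let $m\ge1$ be an integer, and let $j$ range over a finite
set. For $u=0,1,\dots$ let $w_j(u)\ge0$ be a function of $X_0,\dots,X_u$.
Suppose that $w_j(0)$ is not random, that $\sum_jw_j(u)=1$, and that
$w_j(u')\le2w_j(u)$ whenever $0\le u'-u\le m$. Then, for all $t\ge0$ and all
$v_j:\sX\to[-1,1]$,
\[
\E\sum_jw_j(t)\,|K^mv_j(X_t)-\pi v_j|\le Cm^{-\kappa}.
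\]
\end{lemma}

\begin{proof}
\emph{Step 1: contraction on a large set.} Let $m_0$ be the least integer with
$Am_0^{-\kappa}\le2^{-18}$, and put $Q=K^{m_0}$. We may assume $m\ge m_0$. Let
$k=\lfloor m/m_0\rfloor$.

Grothendieck's theorem (Pisier, 2012, Section 2) states that for a bounded
bilinear form $\varphi$ on the real space $L^\infty(\pi)$ there are positive
linear functionals $\mu_1,\mu_2$ with $\mu_i(1)=1$ and
$|\varphi(u,v)|\le2\|\varphi\|\,\mu_1(u^2)^{1/2}\mu_2(v^2)^{1/2}$. Apply it to
$\varphi(u,v)=\pi\{u(Q-\Pi)v\}$, whose norm is at most $4\alpha(m_0)$, and set
$\mu=\mu_1+\mu_2$. Take a maximal family of disjoint sets $D$ with
$\mu(I_D)>64\pi(D)$. Each has positive probability, so the family is countable,
and its union has probability at most $1/32$. Let $G$ be the complement of the
union. By maximality $\mu(I_D)\le64\pi(D)$ for all $D\subseteq G$, and hence
$\mu(u^2I_G)\le64\|u\|_2^2$ for bounded $u$. Therefore the kernels $R=I_GQI_G$
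and $\Pi_G=I_G\Pi I_G$ satisfy
\begin{equation}\label{eq:contr}
\|R-\Pi_G\|\le512\,\alpha(m_0)\le\rho:=1/512 .
\end{equation}

Call a step from $X_u$ to $X_{u+m_0}$ \emph{good} if both endpoints lie in $G$,
and \emph{bad} otherwise. The corresponding kernels are $R$ and $Q-R$, both
positive contractions of $L^2$. A step is bad with probability at most $1/16$.
The Fuk--Nagaev inequality of Rio (2017, Theorem 6.2) shows that a sum of $i$
consecutive centered variables, bounded by one and strongly mixing at rate
$O(k^{-\kappa})$, exceeds $x$ with probability at most
$C\{(i/x^2)^\kappa+ix^{-\kappa-1}\}$. Thus
\begin{equation}\label{eq:bad}
\Pr(\text{at least $i/4$ of $i$ consecutive steps are bad})\le Ci^{-\kappa}.
\end{equation}

\emph{Step 2: the future.} We claim that there is a function $b\ge0$ such that,
for every $|v|\le1$, some function $r_v\ge0$ satisfies
\begin{equation}\label{eq:fwd}
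|K^mv-\pi v|\le b+r_v,\qquad \pi b\le Ck^{-\kappa},\qquad
\|r_v\|_2\le2\cdot8^{-k}.
\end{equation}
Replacing $v$ by $K^{m-km_0}v$, we may take $K^m=Q^k$. With
$\tilde v(x,x')=v(x)-v(x')$,
\[
Q^kv(x)-\pi v=\int(Q\otimes Q)^k\tilde v(x,x')\,\pi(dx').
\]
Write $Q\otimes Q=R_1+R_2$ with $R_1=R\otimes R$. Both summands are positive
contractions of $L^2(\pi\otimes\pi)$ and preserve antisymmetric functions. Since
$\Pi_G\otimes\Pi_G$ annihilates such functions, \eqref{eq:contr} shows that
$R_1$ has norm at most $2\rho$ on them. Expand $(R_1+R_2)^k\tilde v$ into $2^k$
products. Those with at least $k/2$ factors $R_1$ have total norm at most
$2\cdot2^k(2\rho)^{k/2}=2\cdot8^{-k}$. The sum of the others is bounded
pointwise by twice the probability that one of two independent chains, started
at $x$ and $x'$, makes at least $k/4$ bad steps out of $k$. This probability
does not involve $v$. Integrating over $x'$ and using \eqref{eq:bad} proves
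\eqref{eq:fwd}.

\emph{Step 3: the past.} We must show that the weights do not favor indices for
which $r_{v_j}(X_t)$ is large. Write $t=t_0+Nm_0$ with $0\le t_0<m_0$, and put
$t_i=t_0+im_0$. Let $L_0=0$. Let $L_i=L_{i-1}+1$ if the step from $t_{i-1}$ to
$t_i$ is bad, and $L_i=\max(L_{i-1}-1,0)$ if it is good. If $L_N>k$, then for
some $i>k$ more than half of the last $i$ steps are bad. Applying \eqref{eq:bad}
at the lengths $2k,4k,\dots$ gives $\Pr(L_N>k)\le Ck^{-\kappa}$.

For integers $d\ge-1$ define
\[
\phi_{j,i,d}(x)=\E\{w_j(t_i)I(L_i\le d)\mid X_{t_i}=x\},\qquad
B_{i,d}=\sum_j\|\phi_{j,i,d}\|_2 .
\]
Then $B_{i,-1}=0$. Also $B_{0,d}\le2$, since $w_j(t_0)\le2w_j(0)$. For $d\ge0$,
the Markov property and $w_j(t_i)\le2w_j(t_{i-1})$ give
\[
\phi_{j,i,d}\le2R^*\phi_{j,i-1,d+1}+2(Q-R)^*\phi_{j,i-1,d-1},
\]
where stars denote adjoints. By \eqref{eq:contr},
$\|R^*\phi\|_2\le\|\phi\|_1+\rho\|\phi\|_2$. Since
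$\sum_j\|\phi_{j,i,d}\|_1\le1$, it follows that
\[
B_{i,d}\le2+2\rho B_{i-1,d+1}+2B_{i-1,d-1}.
\]
Induction on $i$ yields $B_{i,d}\le8\cdot4^d$. Now use \eqref{eq:fwd} and the
Cauchy--Schwarz inequality on the event $\{L_N\le k\}$. The expectation in the
lemma is at most
\begin{equation}\label{eq:decfinal}
2\Pr(L_N>k)+\pi b+2\cdot8^{-k}B_{N,k}\le Ck^{-\kappa}+16\cdot2^{-k},
\end{equation}
which is at most $Cm^{-\kappa}$.
\end{proof}

\subsection{A corrected heat flow}

Let $\Phi_0(x)=\log\sum_{j\le p}e^{x_j}$, so that
$0\le\Phi_0(x)-\max_jx_j\le\log p$. Given a covariance matrix $\Gamma$, put
$\Phi(t,x)=\E\Phi_0(x+\sqrt t\,\Gamma^{1/2}\zeta)$, where $\zeta$ is standard
normal. We write $H[v]=v^\top Hv$, and $\preceq$ denotes the order of quadratic
forms.

\begin{lemma}\label{lem:heat}
For each $\varsigma\in\{-1,1\}$ there are a continuous function $\Psi(t,x)$ on
$[0,\infty)\times\R^p$, smooth for $t>0$, symmetric matrices $\mathcal H(t,x)$,
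and weights $w_{jk}(t,x)\ge0$ such that
\[
|\Psi-\Phi|\le\tfrac14\log p,\qquad |\mathcal H_{jk}|\le6w_{jk},\qquad
\sum_{j,k}w_{jk}=1 .
\]
Moreover, whenever $t>0$ and $|z-x|_\infty\le1/100$,
\begin{equation}\label{eq:frozen}
\varsigma\nabla^2\Psi(t,z)\preceq\varsigma\mathcal H(t,x),\qquad
\varsigma\,\partial_t\Psi(t,z)\ge\frac\varsigma2\tr\{\Gamma\mathcal H(t,x)\},\qquad
w_{jk}(t,z)\le2w_{jk}(t,x).
\end{equation}
\end{lemma}

\begin{proof}
We suppress $t$ and put $B=\sqrt t\,\Gamma^{1/2}$. Let
$\sigma_j=\partial_j\Phi_0$. A shift of the argument by $u$ changes $\sigma_j$,
and hence $\nabla^2\Phi_0[v]=\min_c\sum_j\sigma_j(v_j-c)^2$, by a factor of at
most $e^{2|u|_\infty}$. Define
\[
a_j=\partial_j\Phi=\E\sigma_j(x+B\zeta),\qquad \Lambda=\operatorname{diag}(a),
\qquad H=\nabla^2\Phi,\qquad J=H\Lambda^{-1}H .
\]
Then $\sum_ja_j=1$, $H\mathbf 1=0$, $0\preceq H\preceq\Lambda$, and
$J[v]=\sum_j(\partial_va_j)^2/a_j$.

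\emph{Step 1: $J$ controls the variation of $H$.} We show that, for
$|u|_\infty\le\epsilon$,
\begin{equation}\label{eq:stab}
e^{-4\epsilon}J(x)\preceq J(x+u)\preceq e^{4\epsilon}J(x),\qquad
|H(x+u)[v]-H(x)[v]|\le2\epsilon e^{4\epsilon}J(x)[v].
\end{equation}
Put
\[
N_j[v]=-a_j\,\partial_v^2\log a_j=(\partial_va_j)^2/a_j-\partial_v^2a_j,
\]
so that $\sum_jN_j=J$. We derive a variational formula for $N_j$ of the type
introduced by Ball et al.\ (2003). Let $\mu$ be the probability measure with
density proportional to $e^{-U}$, where
$U(\zeta)=|\zeta|^2/2-\log\sigma_j(x+B\zeta)$. Let
$D(\zeta)=\nabla^2\Phi_0(x+B\zeta)$ and $\phi(\zeta)=\partial_v\Phi_0(x+B\zeta)$.
Since $\log\sigma_j(x)=x_j-\Phi_0(x)$,
\[
N_j[v]/a_j=\E_\mu D[v]-\Var_\mu\phi,\qquad \nabla\phi=BDv,\qquad
\nabla^2U=I+BDB .
\]
Let $\mathcal L=\Delta-\nabla U\cdot\nabla$. The functions $\mathcal L\psi$, with
$\psi$ smooth and compactly supported, are dense in the mean zero subspace of
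$L^2(\mu)$ (see Cordero-Erausquin et al., 2004). Integration by parts therefore
gives
\begin{align*}
\Var_\mu\phi&=\sup_\psi\E_\mu\{-2\phi\,\mathcal L\psi-(\mathcal L\psi)^2\}\\
&=\sup_\psi\E_\mu\{2\nabla\phi\cdot\nabla\psi-\nabla^2U[\nabla\psi]
-\|\nabla^2\psi\|_F^2\},
\end{align*}
where $\|\cdot\|_F$ is the Frobenius norm. Completing the square and returning
to a standard normal $\zeta$,
\[
N_j[v]=\inf_\psi\E\Big[\sigma_j(x+B\zeta)
\big\{D[v-B\nabla\psi]+|\nabla\psi|^2+\|\nabla^2\psi\|_F^2\big\}\Big].
\]
Only $\sigma_j$ and $D$ depend on $x$ here. Thus $N_j\succeq0$, and a shift by
$u$ changes $N_j[v]$ by a factor of at most $e^{4|u|_\infty}$. This proves the
first part of \eqref{eq:stab}. The second follows by integrating
\[
|\partial_uH[v]|=\Big|\sum_ju_j\,\partial_v^2a_j\Big|
\le|u|_\infty\sum_j\Big\{\frac{(\partial_va_j)^2}{a_j}+N_j[v]\Big\}
=2|u|_\infty J[v].
\]

\emph{Step 2: a change of variables.} Put $\vartheta=\varsigma/4$. The map
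$x\mapsto\vartheta\log a(x)$ is $1/2$-Lipschitz for $|\cdot|_\infty$. Hence the
equation
\[
x=\bar x+\vartheta\log a(\bar x)
\]
has a unique solution $\bar x$, which is a $2$-Lipschitz function of $x$. It is
continuous in $(t,x)$, and smooth for $t>0$ by the implicit function theorem.
Define $\Psi(x)=\Phi(\bar x)$. In this step $a,\Lambda,H,J$ are evaluated at
$\bar x$. Two uses of Jensen's inequality show that
\[
\Phi(x)-\Psi(x)=\E\log\sum_j\sigma_j(\bar x+B\zeta)\,a_j^\vartheta
\]
lies between $\vartheta\sum_ja_j\log a_j$ and $\log\sum_ja_j^{1+\vartheta}$. Both
have absolute value at most $\frac14\log p$.

The Jacobian of $\bar x\mapsto x$ is $I+\vartheta\Lambda^{-1}H$, and
$a^\top(I+\vartheta\Lambda^{-1}H)=a^\top$. Also
$\sum_ja_j\,\partial_t\log a_j=0$. The chain rule and the heat equation now give
\begin{equation}\label{eq:chain}
\nabla\Psi(x)=a,\qquad
\nabla^2\Psi(x)=H(I+\vartheta\Lambda^{-1}H)^{-1},\qquad
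\partial_t\Psi(x)=\tfrac12\tr(\Gamma H).
\end{equation}
The matrix $T=\Lambda^{-1/2}H\Lambda^{-1/2}$ satisfies $0\preceq T\preceq I$ and
$J=\Lambda^{1/2}T^2\Lambda^{1/2}$. Consequently
\begin{equation}\label{eq:gain}
\varsigma\{H-\nabla^2\Psi(x)\}
=\tfrac14\Lambda^{1/2}T^2(I+\vartheta T)^{-1}\Lambda^{1/2}\succeq\tfrac15J .
\end{equation}

\emph{Step 3: freezing the Hessian.} Set
$\mathcal H(x)=H(\bar x)-\varsigma J(\bar x)/10$. If $|z-x|_\infty\le1/100$, then
$|\bar z-\bar x|_\infty\le1/50$. By \eqref{eq:stab},
\[
J(\bar z)\succeq0.9\,J(\bar x),\qquad
-0.05\,J(\bar x)\preceq H(\bar z)-H(\bar x)\preceq0.05\,J(\bar x).
\]
Together with \eqref{eq:gain} at $z$, these imply
$\varsigma\nabla^2\Psi(z)\preceq\varsigma\mathcal H(x)\preceq\varsigma H(\bar z)$.
In view of \eqref{eq:chain}, this proves the first two parts of
\eqref{eq:frozen}.

Finally, at the point $\bar x$ put
$H^+_{jk}=a_jI(j=k)+\E(\sigma_j\sigma_k)(\bar x+B\zeta)$ and
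$J^+=H^+\Lambda^{-1}H^+$. Then $|H_{jk}|\le H^+_{jk}$ and $|J_{jk}|\le J^+_{jk}$.
Row $j$ of $H^+$ sums to $2a_j$, so the entries of $H^+$ and $J^+$ sum to $2$ and
$4$. Replacing $\bar x$ by $\bar z$ multiplies each entry by at most
$e^{10/50}<2$. We may therefore take $w=(H^+ +J^+)/6$.
\end{proof}

\subsection{Comparing expected maxima}\label{sec:pf}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
Assume first that \eqref{eq:mix} holds and $|f|_\infty\le1$. We show that, for
every integer $1\le m\le n$,
\begin{equation}\label{eq:bounded}
\Delta_n(f)\le C(m\ell+nm^{-\kappa}).
\end{equation}

\emph{Step 1: a martingale.} We use a truncated solution of the Poisson equation.
Let $\hat f=\sum_{i=0}^{m-1}K^if$ and
\[
M_t=\sum_{i=1}^t\{\hat f(X_i)-K\hat f(X_{i-1})\}
=S_t(f-K^mf)+K\hat f(X_t)-K\hat f(X_0).
\]
This is a martingale with stationary increments and
$\Cov(M_t)=t\,\Sigma(f-K^mf)$. It satisfies $|M_{t'}-M_t|_\infty\le4m$ when
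$|t'-t|\le m$. Let $N=\lfloor n/m\rfloor$ and
$R_j(t)=\sum_{u=0}^{t-1}|K^mf_j(X_u)|$. Then
$|S_n(f)-M_{Nm}|_\infty\le3m+\max_jR_j(n+1)$.

The weights $w_j(t)\propto\exp\{R_j(t)/(2m)\}$ satisfy the assumptions of
Lemma~\ref{lem:dec}. Since $e^x\le1+2x$ on $[0,1/2]$,
\[
\Phi_0\Big(\frac{R(t+1)}{2m}\Big)-\Phi_0\Big(\frac{R(t)}{2m}\Big)
\le\frac1m\sum_jw_j(t)\,|K^mf_j(X_t)| .
\]
Taking expectations and summing over $t$ gives
\begin{equation}\label{eq:mart}
\E|S_n(f)-M_{Nm}|_\infty\le C(m\ell+nm^{-\kappa}).
\end{equation}
On the Gaussian side, $\Sigma(f_j)\le C$ and
$\Sigma(K^mf_j)\le2\sum_{i\ge0}\|K^{m+i}f_j\|_1\le Cm^{1-\kappa}$. Hence
\begin{equation}\label{eq:gauss}
\E\big|\sqrt n\,Z(f)-\sqrt{Nm}\,Z(f-K^mf)\big|_\infty
\le C\sqrt{m\ell}+C\sqrt{n\ell m^{1-\kappa}}\le C(m\ell+nm^{-\kappa}).
\end{equation}

\emph{Step 2: interpolation.} Fix $y$. Put $Y_i=(y+M_{im})/(800m)$,
$Y_{-1}=Y_0$ and $D_i=Y_i-Y_{i-1}$, so that $|D_i|_\infty\le1/200$. Apply
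Lemma~\ref{lem:heat} with $\Gamma=\Cov(D_1)$. For $\tau=i-1+u$, where
$1\le i\le N$ and $0\le u\le1$, put $t=N-\tau$ and
\[
\chi(\tau)=(1-u)\,\E\Psi(t,Y_{i-1})+u\,\E\Psi(t,Y_i).
\]
This function is continuous on $[0,N]$. For $0<u<1$,
\[
\chi'(\tau)=\E\{\Psi(t,Y_i)-\Psi(t,Y_{i-1})\}
-(1-u)\,\E\,\partial_t\Psi(t,Y_{i-1})-u\,\E\,\partial_t\Psi(t,Y_i).
\]
Expand the first difference by Taylor's formula with second order remainder. The
linear term has mean zero. The segment from $Y_{i-1}$ to $Y_i$ lies within
$1/100$ of $Y_{i-2}$, so \eqref{eq:frozen} gives
\begin{equation}\label{eq:step}
\varsigma\chi'(\tau)\le\frac\varsigma2\,
\E\sum_{j,k}\mathcal H_{jk}(t,Y_{i-2})\,(D_{ij}D_{ik}-\Gamma_{jk}).
\end{equation}
For $i=1$ the right side is at most $1$. For $i\ge2$, let
$v_{jk}(x)=\E(D_{1j}D_{1k}\mid X_0=x)$, so that $|v_{jk}|\le1$ and
$\pi v_{jk}=\Gamma_{jk}$. Given the chain up to time $(i-2)m$, the conditional
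mean of $D_{ij}D_{ik}$ is $K^mv_{jk}(X_{(i-2)m})$. With $t$ held fixed, the
weights $l\mapsto w_{jk}(t,(y+M_l)/(800m))$ satisfy the assumptions of
Lemma~\ref{lem:dec}. So the right side of \eqref{eq:step} is at most
$Cm^{-\kappa}$, and
\[
\varsigma\{\chi(N)-\chi(0)\}\le1+CNm^{-\kappa}.
\]
Now $\chi(N)$ and $\chi(0)$ are within $\frac54\log p$ of the expected maxima of
$Y_N$ and of $Y_0+\sqrt N\,\Gamma^{1/2}\zeta$, respectively. Using both signs
$\varsigma$ and multiplying by $800m$, we get
\[
\Big|\E\max_j(y_j+M_{Nm,j})-\E\max_j\{y_j+\sqrt{Nm}\,Z(f_j-K^mf_j)\}\Big|
\le C(m\ell+nm^{-\kappa}).
\]
With \eqref{eq:mart} and \eqref{eq:gauss}, this proves \eqref{eq:bounded}.

\emph{Step 3: part (a).} If $\ell>n$, the trivial bound
$\Delta_n(f)\le n+\sqrt n\,\E|Z(f)|_\infty\le C\sqrt{n\ell}$ suffices. Otherwise
take $m=\lceil(n/\ell)^{1/(\kappa+1)}\rceil$, $\omega=m^{-\kappa}$ and
$B=\omega^{-1/r}$, so that $n\omega\le m\ell$. The function
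$f^\circ=fI(|f|_\infty>B)$ vanishes outside a set of probability at most
$\omega$. H\"older's inequality and \eqref{eq:var} give
\[
\E|S_n(f^\circ)|_\infty\le2nB\omega,\qquad
\sqrt n\,\E|Z(f^\circ)|_\infty\le CB\sqrt{n\ell m\omega}.
\]
The centered version of $f-f^\circ$ is bounded by $2B$, so \eqref{eq:bounded}
applies to it after scaling. Altogether
$\Delta_n(f)\le CBm\ell\le C(n/\ell)^{1/s}\ell$.

\emph{Step 4: part (b).} In the proof of Lemma~\ref{lem:dec}, \eqref{eq:contr}
now holds with $G=\sX$ and $m_0=\lceil7/\lambda\rceil$. No step is bad, so for
$m=km_0$ the bound \eqref{eq:decfinal} becomes $16\cdot2^{-k}$. Also
$\Sigma(f_j)\le2/\lambda$ and $\Sigma(K^mf_j)\le2^{1-k}/\lambda$. Steps 1 and 2
then give $\Delta_n(f)\le C(m\ell+n2^{-k})$ with an absolute constant. Take
$k=\lceil\log_2(2n)\rceil$. If this makes $m>n$, the trivial bound
$n+C\sqrt{n\ell/\lambda}\le Cm\ell$ suffices.
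\end{proof}

\section{Simultaneous confidence intervals}\label{sec:ci}

Fix a confidence level $1-\beta\in(0,1)$. With $\Omega$ known, the region of
Robertson et al.\ (2021) is
\[
C_{SI}=\prod_{j=1}^p\Big[\hat\nu_{n,j}\pm z^*\sqrt{\Omega_{jj}/n}\Big],
\qquad
\Pr\Big(\max_j|Z_j|/\sqrt{\Omega_{jj}}\le z^*\Big)=1-\beta .
\]
Theorem~\ref{thm:clt} applies to it directly.

\begin{corollary}\label{cor:si}
Under the assumptions of Theorem~\ref{thm:clt}, $\Pr(\nu\in C_{SI})\to1-\beta$.
\end{corollary}

Substituting an estimate of $\Omega$ introduces a further error, which may
restrict $p$. This can be avoided by calibrating with ranks, in the spirit of
the Monte Carlo test of Barnard (1963). Run a fixed number $a\ge2$ of independent
copies of the chain, each of length $n$. Let $\hat\nu^{(1)},\dots,\hat\nu^{(a)}$
be the estimates and $\bar\nu$ their average. Let $O$ be an orthogonal
$a\times a$ matrix, with rows numbered $0,\dots,a-1$, whose row $0$ has all
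entries $a^{-1/2}$. Choose scales $c_j>0$ and compute
\[
T_i=\max_j\frac1{c_j}\Big|\sum_{l=1}^aO_{il}\,\hat\nu^{(l)}_j\Big|,
\qquad i=1,\dots,a-1 .
\]
With $T_{(k)}$ the $k$th smallest of these values, set
$\hat C_k=\prod_j[\bar\nu_j\pm c_jT_{(k)}/\sqrt a]$.

\begin{theorem}\label{thm:rank}
Under the assumptions of Theorem~\ref{thm:clt}, $\Pr(\nu\in\hat C_k)\to k/a$ for
$1\le k<a$, uniformly over the choice of scales.
\end{theorem}

\begin{proof}
Put $V_i=\sqrt n\sum_lO_{il}(\hat\nu^{(l)}-\nu)$ and $U_i=\max_j|V_{ij}|/c_j$ for
$0\le i<a$. For $i\ge1$, row $i$ of $O$ sums to zero, so $U_i=\sqrt n\,T_i$. Thus
$\nu\in\hat C_k$ exactly when $U_0$ is at most the $k$th smallest of
$U_1,\dots,U_{a-1}$.

The $a$ copies together form a Markov chain with mixing coefficients at most
$a\,\alpha(\cdot)$ (Bradley, 2005, Theorem 5.1). By \eqref{eq:bah},
$(V_0,\dots,V_{a-1})$ is within $o_P(\{\log(enp)\}^{-1/2})$ of a normalized sum
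along this chain. The asymptotic covariance of that sum is block diagonal with
blocks $\Omega$. Let $G_n$ be the distribution function of $\max_j|Z_j|/c_j$,
which is continuous and strictly increasing on $[0,\infty)$. By \eqref{eq:rate}
for the joint chain and by \eqref{eq:naz},
\[
\sup_{u_0,\dots,u_{a-1}}
\Big|\Pr(U_i\le u_i\text{ for all }i)-\prod_iG_n(u_i)\Big|\to0 .
\]
Hence the variables $G_n(U_i)$ converge jointly to independent uniform variables,
and the coverage tends to $k/a$. This holds for every sequence of scales, which
gives the uniformity.
\end{proof}

For example, twenty chains and the largest $T_i$ give asymptotic coverage $95\%$.
By uniformity, the scales may be standard errors from an independent pilot run,
and the coverage does not depend on their accuracy. Under \eqref{eq:tv}, the
copies may be replaced by $a$ segments of a single run, separated by gaps that
tend to infinity. Their joint law is then within $o(1)$ of a product law in total
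variation.

\section{Examples of undercoverage}\label{sec:ex}

We now show that both growth conditions in Theorem~\ref{thm:clt} are sharp, even
for Corollary~\ref{cor:si}.

\begin{theorem}\label{thm:sharp}
Let $A=2\kappa^\kappa$ and $c>0$. In each of the following cases there is a
sequence of reversible Markov chains and features that satisfy \eqref{eq:tv} and
conditions (a)--(c) of Theorem~\ref{thm:clt}:
\begin{enumerate}[(i)]
\item all features are means, and $\log p\le cn^{\gamma_1}$ for large $n$;
\item all features are medians, and $\log p\le cn^{\gamma_2}$ for large $n$.
\end{enumerate}
For these sequences $\limsup_n\Pr(\nu\in C_{SI})\le\tau(c)<1-\beta$, where
$\tau(c)\to0$ as $c\to\infty$.
\end{theorem}

The proof takes up the rest of this section. Let $\gamma$ be the relevant
exponent and $d=\lceil c_1n^\gamma\rceil$. In both cases $\log p$ will be at most
an absolute multiple of $d$, so we take $c_1$ to be a small absolute multiple of
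$c$. Note that $\gamma<1/3$.

\subsection{A chain with rare long excursions}

Let $p_0=\lceil e^d\rceil$ and $X_t=(\varepsilon_t,U_t,W_t)$, with three
independent components. The $\varepsilon_t$ are independent and uniform on
$\{-1,1\}^{p_0}$. The $U_t$ are independent and uniform on $(0,1)$. The chain
$W_t$ lives on $\{0,\pm e_1,\dots,\pm e_D\}\subset\R^D$. Its stationary law $\mu$
gives mass $1-\omega$ to $0$ and is uniform on the other points, where
$\omega=m^{-\kappa}$. At each step $W_t$ is redrawn from $\mu$ with probability
$1/m$ and otherwise stays put. The parameters $m$ and $D$ are chosen below so
that $m$, $D$ and $\lambda:=n\omega/m$ tend to infinity.

The chain is reversible. Started from $W_0=w$, its total variation distance from
stationarity after $k\ge1$ steps is
\[
(1-1/m)^k\{1-\mu(w)\}\le(\kappa m)^\kappa\{1-\mu(w)\}\,k^{-\kappa}.
\]
Since $\E\{1-\mu(W_0)\}\le2\omega$, condition \eqref{eq:tv} holds.

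We need two estimates. First, let $V_n=\max_j|\sum_{t\le n}\varepsilon_{tj}|/\sqrt n$,
let $V$ be the largest absolute value of $p_0$ independent standard normal
variables, and let $z_0\sim\sqrt{2d}$ be the $(1-\beta)$-quantile of $V$. The
distribution functions of $V_n$ and $V$ differ by $o(1)$ uniformly. This follows
from Theorem~\ref{thm:clt} for independent sampling, where $r=\infty$ and the
mixing exponent can be taken as large as we like. Mills' ratio then gives, for
each real $\eta$,
\begin{equation}\label{eq:gumbel}
\lim_n\Pr(V_n\le z_0-\eta/\sqrt d)=\lim_n\Pr(V\le z_0-\eta/\sqrt d)
=(1-\beta)^{\exp(\sqrt2\,\eta)} .
\end{equation}
It therefore suffices to show that, outside an event of vanishing probability,
coverage forces $V_n\le z_0-\eta/\sqrt d$, where $\eta=\eta(c)>0$ tends to
infinity with $c$.

Second, let $T$ be the $\ell_1$ norm of $\sum_{t\le n}W_t$. There is an absolute
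$c_0>0$ such that
\begin{equation}\label{eq:T}
\Pr\big\{T\ge c_0m\min(\lambda,\sqrt{\lambda D})\big\}\to1 .
\end{equation}
To see this, cut $\{1,\dots,n\}$ at the redraws into runs of lengths $L_i$. By the
weak law of large numbers, their number is asymptotic to $n/m$, while
$\sum_iL_i^2\sim2nm$ and $\sum_iL_i^4\sim24nm^3$, all in probability. Condition on
the runs. Then $\sum_tW_t=\sum_iL_iW^{(i)}$ with independent $W^{(i)}\sim\mu$. Put
$u=\lambda/D$. With probability tending to one, each coordinate of this sum has
conditional second moment at least $m^2u$ and conditional fourth moment at most
$25m^4(u+u^2)$. By H\"older's inequality, its conditional mean absolute value is
at least $mu/(5\sqrt{1+u})$. So the conditional mean of $T$ is at least
$m\min(\lambda,\sqrt{\lambda D})/8$. By the Efron--Stein inequality, its
conditional variance is at most $2\omega\sum_iL_i^2=O_P(m^2\lambda)$. Chebyshev's
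inequality proves \eqref{eq:T}.

\subsection{Means}

Take $m=(2n/d)^{1/(\kappa+1)}$, so that $\lambda=d/2$. Take $D=C_1d$, where $C_1$
is an absolute integer with $2\{\log(2eC_1)/C_1\}^{1/2}\le c_0/4$. Let
$\mathcal V$ be the set of vectors in $\{-1,0,1\}^D$ with exactly $d$ nonzero
entries. Its cardinality is at most $(2eC_1)^d$. With $B=\omega^{-1/r}$, define
\[
g_{j,v}(X_t)=\varepsilon_{tj}+Bv^\top W_t,\qquad j\le p_0,\ v\in\mathcal V .
\]
These functions are centered, $\|\,|g|_\infty\|_r\le2$, and their asymptotic
variances are equal and at least one. Thus $C_{SI}$ is a cube. Call its
half-width $z/\sqrt n$.

Since $\mathcal V$ is symmetric, $z$ is the $(1-\beta)$-quantile of
$V+B\max_vv^\top Z^W$. Here $Z^W$ is independent of $V$ and has independent
centered normal coordinates of variance $(2m-1)\omega/D$. Each $v^\top Z^W$ has
variance at most $m^2d/(C_1n)$. Put $\delta_n=c_0Bmd/(4\sqrt n)$. A union bound
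and the choice of $C_1$ give $\Pr(B\max_vv^\top Z^W\le\delta_n)\to1$. By
\eqref{eq:gumbel},
\[
z\le z_0+\delta_n+o(d^{-1/2}).
\]
For the chain itself, the number of runs with a nonzero value is asymptotic to
$\lambda=d/2$. So, with probability tending to one, $\sum_tW_t$ has at most $d$
nonzero coordinates, and \eqref{eq:T} gives
\[
\sqrt n\,|\bar g_n|_\infty=V_n+BT/\sqrt n\ge V_n+2\delta_n .
\]
Coverage then forces $V_n\le z_0-\delta_n+o(d^{-1/2})$. Finally,
$Bm=(2n/d)^{1/s}$, so $\delta_n\sqrt d\ge c_0c_1^{3/2-1/s}/4$. This proves case
(i) of Theorem~\ref{thm:sharp}.

\subsection{Medians}

Now take $D=d$ and $\omega=\sqrt{d/n}$, so that
$\lambda=n\omega^{1+1/\kappa}\ge d$. For $j\le p_0$ and $v\in\{-1,1\}^d$ let
$h_{j,v}(X_t)=\varepsilon_{tj}R_{t,v}$, where
\[
R_{t,v}=\begin{cases}
(\omega/2)\,U_t,& v^\top W_t=1,\\
\omega/2+(1-\omega/2)\,U_t,&\text{otherwise.}
\end{cases}
\]
The first case has probability $\omega/2$. Hence $h_{j,v}(X_t)$ is uniform on
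$(-1,1)$, with median zero. The corresponding coordinate of $f_\nu$ is
$\varepsilon_{tj}$, whatever $v$ is. So $C_{SI}$ is a cube of half-width
$x=z_0/\sqrt n$, and $x>\omega$ for large $n$. By \eqref{eq:T}, with probability
tending to one,
\begin{equation}\label{eq:T2}
T\ge c_0m\sqrt{\lambda d}=c_0\sqrt{nd}\,(d/n)^{(\kappa-1)/(4\kappa)}
\ge c_0c_1^{(5\kappa-1)/(4\kappa)}\sqrt{n/d}.
\end{equation}

Choose $v$, as a function of the $W_t$, so that $v^\top\sum_tW_t=-T$. The number
of $t\le n$ with $W_t\ne0$ has mean $n\omega$ and variance at most
$2m^2\lambda$, so it equals $n\omega+o_P(T)$. The number with $v^\top W_t=1$ is
therefore $n\omega/2-T/2+o_P(T)$. All these times have $R_{t,v}\le x$. Each other
time has $R_{t,v}\le x$ independently with probability
$(x-\omega/2)/(1-\omega/2)=o(1)$. It follows that
\[
N:=\#\{t\le n:R_{t,v}\le x\}=nx-T/2+o_P(T)+O_P\{(nd)^{1/4}\}.
\]
Next let $j$ be the first index attaining the maximum in $V_n$, and put
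$S=\sum_t\varepsilon_{tj}$. Given $S$, the times at which $\varepsilon_{tj}$ has
the sign of $S$ form a uniformly random set of size $(n+|S|)/2$, independent of
the $U_t$ and $W_t$. Let $N'$ count those with $R_{t,v}\le x$. It is conditionally
hypergeometric, and both $N$ and $|S|$ are $O_P(\sqrt{nd})$. Thus
$2N'=N+O_P\{d+(nd)^{1/4}\}$. Since $d^3=o(n)$, \eqref{eq:T2} shows that these
error terms are $o_P(T)$. Hence
\[
\Pr(2N'\le nx-T/3)\to1 .
\]
Exactly $(n+|S|)/2-N'$ of the values $h_{j,v}(X_t)$ have the sign of $S$ and
absolute value above $x$. If $|S|>2N'$, this is more than half of the sample, and
the sample median lies outside $[-x,x]$. So coverage forces $|S|\le2N'$, and then,
with probability tending to one,
\[
V_n\le z_0-T/(3\sqrt n).
\]
By \eqref{eq:T2} and \eqref{eq:gumbel}, this proves case (ii) and completes the
proof of Theorem~\ref{thm:sharp}.\qed

\section{Final Remarks}\label{sec:final}

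The number of features that a polynomially mixing chain can support is
exponential in a power of the run length, and the power is now known exactly. The
two thresholds have different causes. For means, some feature can collect all of
the chain's rare long excursions with the same sign. For quantiles, the
asymptotic covariance matrix ignores the fluctuations of the sample close to each
quantile, and some feature can exploit them. As $\kappa\to\infty$, the exponents
for bounded means and for quantiles tend to $1/3$ and $1/5$.

The thresholds describe the worst case over all covariance matrices, including
singular ones, and a lower bound on the eigenvalues of $\Omega$ may raise them. We
do not claim that the rate in \eqref{eq:rate} or the factor $\log(2n)$ in
Theorem~\ref{thm:max}(b) is optimal. Theorem~\ref{thm:rank} gives a computable
region over the whole range, but the exact range for the region that substitutes
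a batch means estimate for $\Omega$ remains to be found.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item Ball, K., Barthe, F. and Naor, A. (2003). Entropy jumps in the presence of a
spectral gap. \emph{Duke Mathematical Journal}, 119:41--63.
\item Barnard, G. A. (1963). Discussion of a paper by M. S. Bartlett.
\emph{Journal of the Royal Statistical Society, Series B}, 25:294.
\item Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey
and some open questions. \emph{Probability Surveys}, 2:107--144.
\item Chang, J., Chen, X. and Wu, M. (2024). Central limit theorems for high
dimensional dependent data. \emph{Bernoulli}, 30:712--742.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian
approximations and multiplier bootstrap for maxima of sums of high-dimensional
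random vectors. \emph{Annals of Statistics}, 41:2786--2819.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems
and bootstrap in high dimensions. \emph{Annals of Probability}, 45:2309--2352.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2019). Inference on causal and
structural parameters using many moment inequalities. \emph{Review of Economic
Studies}, 86:1867--1900.
\item Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2022). Improved
central limit theorem and bootstrap approximations in high dimensions.
\emph{Annals of Statistics}, 50:2562--2586.
\item Cordero-Erausquin, D., Fradelizi, M. and Maurey, B. (2004). The (B) conjecture
for the Gaussian measure of dilates of symmetric convex sets and related problems.
\emph{Journal of Functional Analysis}, 214:410--427.
\item Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for
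weakly dependent vector-valued random variables. \emph{Annals of Probability},
10:689--701.
\item Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima
under physical dependence. arXiv:2612.26982.
\item Pengel, A., Yang, J. and Zhou, Z. (2024). Gaussian approximation and output
analysis for high-dimensional MCMC. arXiv:2407.05492.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bulletin of
the American Mathematical Society}, 49:237--323.
\item Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}.
Springer.
\item Robertson, N., Flegal, J. M., Vats, D. and Jones, G. L. (2021). Assessing and
visualizing simultaneous simulation error. \emph{Journal of Computational and
Graphical Statistics}, 30:324--334. arXiv:1904.11912.
\item Su, Z.-Y. and Sun, X. (2026). Optimal high-dimensional martingale CLTs over
rectangles. arXiv:2611.27929.
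\end{list}

\end{document}
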